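\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Cobs}{\mathbf{C}_{\mathrm{obs}}}

\title{A covering argument for the convergence of sequential design\\ in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

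\begin{document}
\maketitle

\begin{abstract}
When the direct model of a Bayesian inverse problem is replaced by a Gaussian process, new training points should go where they benefit the posterior distribution. The IP-SUR (Inverse Problem Stepwise Uncertainty Reduction) strategy of Lartaud, Humbert and Garnier selects such points one at a time. Their main theorem states that the posterior average of the determinant of the predictive covariance tends to zero almost surely. Its proof rests on the supermartingale theory of sequential designs.

This paper gives a short deterministic proof. An evaluation of the model nearly cancels the uncertainty on a ball whose radius does not depend on the design. Finitely many such balls cover the input space, so the remaining uncertainty is at most a tolerance plus a fixed multiple of the one-step decrease, and this decrease tends to zero. No assumption is added, and the convergence holds for every sequence of model outputs. The almost sure extension to approximately optimized designs is also recovered.
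\end{abstract}

\section{Introduction}

The Bayesian solution of an inverse problem is a posterior distribution on the unknown inputs of a direct model \citep{stuart2010}. If each run of the model is expensive, this distribution is computed with a surrogate, often a Gaussian process (GP), whose predictive uncertainty can be carried into the likelihood \citep{stuart2018}. One must then decide where to run the model. A classical answer is to minimize an integral of the predictive variance \citep{sacks1989}, possibly with a weight that favors a region of interest \citep{picheny2010}. The IP-SUR strategy of \citet{lartaud2024,lartaud2025} takes the current posterior as the weight and handles several outputs through the determinant of the predictive covariance. These authors prove that the resulting metric of uncertainty $H_n$ tends to zero almost surely \citep[Theorem 3.3]{lartaud2024}. All numbering and comparisons below refer to that arXiv version.

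Their proof applies the consistency theorem of \citet{bect2019} for Stepwise Uncertainty Reduction (SUR) designs, whose vector-valued theory is developed by \citet{stange2023}. It uses a supermartingale property, the convergence of the conditioned processes to a limit Gaussian measure, the convergence of an uncertainty functional and of its maximal expected gain along this sequence, the equality of the zero sets of these two functionals, and the positivity of the limit of the normalization constants. Guarantees have since been obtained for related criteria. For smooth scalar GPs, \citet{qing2026} derive rates for a weighted variance criterion with a search restricted to points of above-average variance, and \citet{li2026} bounds the expected error of a posterior-weighted design for a log-posterior surrogate. \citet{ozaki2026} study consistency under approximate maximization of an integrated variance reduction. To our knowledge, these results do not contain the IP-SUR theorem, and the supermartingale proof is the only one available.

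In this paper, the theorem is proved without any of the five ingredients listed above. We use only three properties of the determinant of the predictive covariance: it decreases when points are added, it vanishes at the design points, and its modulus of continuity can be bounded independently of the design. The posterior enters only through having total mass one. As a consequence, the convergence holds for all model outputs, whether or not they come from a sample path of the GP.

The tools themselves are familiar. Greedy GP designs were analyzed through projections of a compact subset of a Hilbert space by \citet{vazquez2011} and \citet{kanagawa2019}. Variance bounds from nearby design points appear in \citet{lederer2019}, and the equicontinuity of scalar predictive standard deviations is used, for instance, by \citet{kusakawa2022} and \citet{wang2026}. Comparing a greedy step with each element of a fixed finite set goes back at least to \citet{nemhauser1978}, and the principle that a vanishing gain should force a vanishing uncertainty is that of \citet{bect2019}. Our contribution is the covering inequality \eqref{eq:main}, which turns this principle into a bound valid for all weights at once.

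Section \ref{sec:setting} describes the inverse problem and the surrogate. Section \ref{sec:design} presents the strategy and the results, which are proved in full in Appendix \ref{app:proofs}.

\section{Bayesian inverse problems with a surrogate}\label{sec:setting}

\subsection{The inverse problem}

The setting is that of \citet{lartaud2024}. The unknown input lies in a compact set $\X \subset \R^q$ and has a prior probability density $p$. The observations $\by = (y^{(1)}, \dots, y^{(N)})$ are fixed throughout. Each is the output of a direct model $f \colon \X \to \R^d$ at the unknown input, plus an independent noise $\varepsilon^{(k)} \sim \mathcal{N}(\mathbf{0}, \Cobs)$ with $\Cobs$ positive definite. If $\varphi$ is the density of this noise, the likelihood of $u \in \X$ is $\ell(f(u))$, where
\begin{equation*}
    \ell(w) = \prod_{k=1}^N \varphi\bigl(y^{(k)} - w\bigr), \qquad w \in \R^d.
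\end{equation*}
The function $\ell$ is continuous, positive and bounded.

\subsection{Gaussian process conditioning}

The direct model is represented by an $\R^d$-valued GP $z$ on $\X$ with continuous sample paths. As in the original theorem, its law is fixed and the evaluations are exact. For given training inputs $\bx = (x_1, \dots, x_n)$ and outputs $\bz = (z_1, \dots, z_n)$, the conditioned GP can be realized as
\begin{equation*}
    z^{(n)}(u) = z(u) + \bK(u, \bx)\, \bK(\bx)^{\dagger} \bigl(\bz - z(\bx)\bigr).
\end{equation*}
Here $\bK(\bx)$ is the covariance matrix of $z(\bx) = (z(x_1), \dots, z(x_n))$, $\bK(u, \bx)$ is the covariance of $z(u)$ with $z(\bx)$, and $\dagger$ is the pseudo-inverse. For any training data, this is a GP with continuous sample paths. We write $\nu_n$ for its law, and $m_n(u)$ and $\bC_n(u)$ for the mean and covariance matrix of $z^{(n)}(u)$. In expectations involving $z^{(n)}$, the training data are held fixed.

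Gaussian conditioning is an orthogonal projection in the space $L^2$ of square-integrable random variables. Let $\xi_1(u), \dots, \xi_d(u)$ be the components of $z(u) - \E[z(u)]$. For a finite set $A \subset \X$, let $Q_A$ be the projection onto the orthogonal complement of $V_A = \operatorname{span}\{\xi_i(a) : a \in A,\ 1 \leq i \leq d\}$. The covariance matrix of $z(u)$ given the values of $z$ on $A$, and its determinant, are
\begin{equation}\label{eq:gram}
    \bC_A(u) = \bigl( \langle Q_A \xi_i(u), Q_A \xi_j(u) \rangle_{L^2} \bigr)_{1 \leq i, j \leq d},
    \qquad v_A(u) = \det \bC_A(u).
\end{equation}
They do not depend on the observed values. With $A_n = \{x_1, \dots, x_n\}$, we have $\bC_n = \bC_{A_n}$, and we abbreviate $v_n = v_{A_n}$. Conditioning $z^{(n)}$ on its value at one more point $x$ gives the covariance $\bC_{A_n \cup \{x\}}$.

\subsection{The surrogate posterior}

The surrogate likelihood $L_n(\by | u)$ is the density at $\by$ of the vector $(z^{(n)}(u) + \varepsilon^{(k)})_{1 \leq k \leq N}$, with noise independent of $z^{(n)}$. This vector is Gaussian, with mean $(m_n(u), \dots, m_n(u))$ and covariance blocks $\bC_n(u) + \mathbf{1}_{k = l}\, \Cobs$, so this is the likelihood of \citet[Equation (3)]{lartaud2024}. Conditioning on $z^{(n)}(u)$ gives
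\begin{equation}\label{eq:likelihood}
    L_n(\by | u) = \E\bigl[\ell\bigl(z^{(n)}(u)\bigr)\bigr].
\end{equation}
The normalization constant and the posterior distribution are
\begin{equation*}
    Z_n = \int_\X L_n(\by | u)\, p(u)\, du \in (0, +\infty),
    \qquad \pi_n(du) = \frac{L_n(\by | u)\, p(u)}{Z_n}\, du,
\end{equation*}
and the metric of uncertainty is
\begin{equation*}
    H_n = \int_\X \det \bC_n(u)\, \pi_n(du) = \int_\X v_n \, d\pi_n.
\end{equation*}

\section{Sequential design and its convergence}\label{sec:design}

\subsection{A finite example}

The idea of the proof is visible on an input space with only $R$ points. Suppose that $x_{n+1}$ is chosen to make $\int v_{n+1}\, d\pi_n$ as small as possible. The metric $H_n$ is a sum of $R$ terms, one of which is at least $H_n / R$. An evaluation at the corresponding point would erase that term and increase no other. The chosen point does at least as well, hence
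\begin{equation*}
    H_n \leq R \int (v_n - v_{n+1})\, d\pi_n \leq R\, \| v_n - v_{n+1} \|_\infty.
\end{equation*}
The right-hand side does not involve the weights $\pi_n$, and it tends to zero because $v_n$ is nonnegative and nonincreasing in $n$. We will see that IP-SUR is exactly this rule, and that on a compact space the $R$ points can be replaced by $R$ small balls.

\subsection{The IP-SUR criterion}

IP-SUR minimizes the expected next value of the unnormalized metric $D_n = Z_n H_n$. Let $L_{n+1}(\by | u, x, w)$ be the surrogate likelihood after conditioning $z^{(n)}$ on the value $w$ at $x$. This expected value is
\begin{equation}\label{eq:F}
    F_n(x) = \E\left[ \int_\X v_{A_n \cup \{x\}}(u)\, L_{n+1}\bigl(\by | u, x, z^{(n)}(x)\bigr)\, p(u)\, du \right].
\end{equation}

\begin{definition}
    The training data follow the \emph{IP-SUR strategy} if $x_{n+1}$ minimizes $F_n$ over $\X$ for all sufficiently large $n$. For arbitrary training data, the \emph{optimization error} at step $n$ is
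    \begin{equation*}
        \eta_n = \frac{F_n(x_{n+1}) - \inf_{x \in \X} F_n(x)}{Z_n} \geq 0.
    \end{equation*}
\end{definition}

The following closed form is due to \citet[Proposition 3.1]{lartaud2024}. We reprove it by the same marginalization.

\begin{proposition}\label{prop:criterion}
    For every $x \in \X$, we have $F_n(x) = Z_n \int_\X v_{A_n \cup \{x\}}\, d\pi_n$.
\end{proposition}
\begin{proof}
    See Appendix \ref{app:criterion}.
\end{proof}

\subsection{Convergence of the metric}

All that we need to know about the predictive covariance is contained in one lemma.

\begin{lemma}\label{lem:v}
    The functions $v_A$, indexed by the finite subsets of $\X$, have the following properties.
    \begin{enumerate}
        \item[(i)] If $A \subset B$, then $0 \leq v_B \leq v_A$.
        \item[(ii)] If $a \in A$, then $v_A(a) = 0$.
        \item[(iii)] For every $\tau > 0$, there is $\delta > 0$ such that $|v_A(u) - v_A(u')| \leq \tau$ for all $A$ and all $u, u' \in \X$ with $\|u - u'\| \leq \delta$.
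    \end{enumerate}
\end{lemma}
\begin{proof}
    See Appendix \ref{app:v}.
\end{proof}

By (ii) and (iii), a single evaluation brings the uncertainty down to at most $\tau$ on a ball of radius $\delta$, whatever the earlier design. These balls take the place of the points in the finite example.

\begin{theorem}\label{th:main}
    For every sequence of training data $(x_n, z_n)_{n \geq 1}$ that follows the IP-SUR strategy, or more generally satisfies $\eta_n \to 0$, we have
    \begin{equation*}
        H_n \xrightarrow[n \to +\infty]{} 0.
    \end{equation*}
\end{theorem}
\begin{proof}
    See Appendix \ref{app:main}.
\end{proof}

Applied to each realization of the outputs $z_n = z(x_n)$, this gives Theorem 3.3 of \citet{lartaud2024}. In a remark, these authors extend their theorem to quasi-SUR designs, where the tolerance is placed on $F_n$ itself and not on $F_n / Z_n$. This extension is the only place where we use a martingale.

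\begin{corollary}\label{cor:quasi}
    Let $z_n = z(x_n)$, let $\mathcal{F}_n = \sigma(x_1, z_1, \dots, x_n, z_n)$, and assume that $x_{n+1}$ is $\mathcal{F}_n$-measurable for each $n \geq 0$. If $F_n(x_{n+1}) \leq \inf_{x \in \X} F_n(x) + \varepsilon_n$ for all sufficiently large $n$, with $\varepsilon_n \to 0$, then $H_n \to 0$ almost surely.
\end{corollary}
\begin{proof}
    See Appendix \ref{app:quasi}.
\end{proof}

\begin{remark}
    The argument of Appendix \ref{app:main} applies to any probability measures $\mu_n$ on $\X$: if $x_{n+1}$ minimizes $\int v_{A_n \cup \{x\}}\, d\mu_n$ up to a vanishing error, then $\int v_n\, d\mu_n \to 0$. For example, when the criterion is computed as an average over Markov chain samples, the corresponding sample average of $v_n$ tends to zero, whatever the length of the chains. All the proofs also remain valid with the trace in place of the determinant.
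\end{remark}

\section*{Conclusion}

The convergence of the IP-SUR strategy follows from the compactness of the input space and from three elementary properties of Gaussian conditioning. The proof never examines how the predictive mean or the posterior evolves, and singular covariance matrices need no separate treatment.

Since the theorem holds for all outputs, it applies to $z_n = f(x_n)$ for any direct model $f$. This also shows the limits of the guarantee: $H_n$ is the uncertainty reported by the surrogate, and a statement about its actual error requires an assumption linking $f$ to the GP. Noisy evaluations and hyperparameters re-estimated at every step lie outside both the original theorem and the present one.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:criterion} (closed form of the criterion)}\label{app:criterion}

\begin{proof}
    Formula \eqref{eq:likelihood}, applied after conditioning on the value at $x$, reads
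    \begin{equation*}
        L_{n+1}\bigl(\by | u, x, z^{(n)}(x)\bigr) = \E\bigl[\ell\bigl(z^{(n)}(u)\bigr) \,\big|\, z^{(n)}(x)\bigr].
    \end{equation*}
    The expectation of this variable is $L_n(\by | u)$. The other factors in \eqref{eq:F} are nonnegative and not random, so Tonelli's theorem gives $F_n(x) = \int_\X v_{A_n \cup \{x\}}(u)\, L_n(\by | u)\, p(u)\, du$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:v} (properties of the determinant)}\label{app:v}

\begin{proof}
    (i) By \eqref{eq:gram}, for $t \in \R^d$, the number $t^T \bC_A(u)\, t$ is the squared distance from $\sum_i t_i \xi_i(u)$ to $V_A$. Since $V_A \subset V_B$, we get $0 \preceq \bC_B(u) \preceq \bC_A(u)$. The eigenvalues, and hence the determinants, are nonnegative and ordered in the same way.

    (ii) If $a \in A$, then $Q_A \xi_i(a) = 0$ for every $i$.

    (iii) If $u_k \to u$, the Gaussian vectors $z(u_k) - z(u)$ tend to zero almost surely. Their characteristic functions then tend to $1$, so their covariance matrices tend to zero. Each map $\xi_i \colon \X \to L^2$ is therefore continuous. By compactness, these maps are uniformly continuous and bounded in norm by some $M$. As $Q_A$ is a contraction, the entries of $\bC_A(u)$ are bounded by $M^2$ in absolute value and satisfy
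    \begin{equation*}
        \bigl| \bC_A(u)_{ij} - \bC_A(u')_{ij} \bigr| \leq 2M \max_{1 \leq l \leq d} \| \xi_l(u) - \xi_l(u') \|_{L^2}.
    \end{equation*}
    Neither bound depends on $A$, and the determinant is uniformly continuous on bounded sets of matrices.
\end{proof}

\subsection{Proof of Theorem \ref{th:main} (convergence of the metric)}\label{app:main}

\begin{proof}
    Fix $\tau > 0$ and take $\delta$ from Lemma \ref{lem:v}(iii). Cover $\X$ by balls of radius $\delta$ with centers $a_1, \dots, a_R \in \X$. If $u$ lies in the ball centered at $a_j$, then $v_{A_n \cup \{a_j\}}(u) \leq \tau$ by (ii) and (iii). Hence, everywhere on $\X$,
    \begin{equation}\label{eq:cover}
        v_n \leq \tau + \sum_{j=1}^R \bigl( v_n - v_{A_n \cup \{a_j\}} \bigr),
    \end{equation}
    because at each point one term of the sum is at least $v_n - \tau$ and the others are nonnegative by (i). By Proposition \ref{prop:criterion} and the definition of $\eta_n$, we have for each $j$
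    \begin{equation*}
        \int_\X \bigl( v_n - v_{A_n \cup \{a_j\}} \bigr)\, d\pi_n
        \leq \int_\X (v_n - v_{n+1})\, d\pi_n + \eta_n
        \leq \| v_n - v_{n+1} \|_\infty + \eta_n.
    \end{equation*}
    Integrating \eqref{eq:cover} against $\pi_n$ thus gives
    \begin{equation}\label{eq:main}
        H_n \leq \tau + R\, \bigl( \| v_n - v_{n+1} \|_\infty + \eta_n \bigr),
    \end{equation}
    where $R$ depends on $\tau$ but not on $n$.

    By (iii), the same covering also yields
    \begin{equation*}
        \| v_n - v_{n+1} \|_\infty \leq 2\tau + \max_{1 \leq j \leq R} \bigl( v_n(a_j) - v_{n+1}(a_j) \bigr).
    \end{equation*}
    The maximum tends to zero, since each sequence $(v_n(a_j))_n$ is nonnegative and nonincreasing. As $\tau$ is arbitrary, $\| v_n - v_{n+1} \|_\infty \to 0$. Now \eqref{eq:main} gives $\limsup_n H_n \leq \tau$ for every $\tau > 0$, and so $H_n \to 0$.
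\end{proof}

\subsection{Proof of Corollary \ref{cor:quasi} (quasi-SUR designs)}\label{app:quasi}

\begin{proof}
    The measure $\nu_n$ is the conditional law of $z$ given $\mathcal{F}_n$. This standard fact follows by induction: given $\mathcal{F}_n$, the point $x_{n+1}$ is fixed, and observing $z(x_{n+1})$ is an ordinary Gaussian conditioning (see also \citealp[Proposition 3.1]{stange2023}). By \eqref{eq:likelihood} and Tonelli's theorem,
    \begin{equation*}
        Z_n = \E[Z \,|\, \mathcal{F}_n], \qquad \text{where } Z = \int_\X \ell(z(u))\, p(u)\, du.
    \end{equation*}
    The variable $Z$ is bounded and positive. By L\'evy's martingale convergence theorem, $Z_n$ converges almost surely to $\E[Z \,|\, \sigma(\bigcup_n \mathcal{F}_n)]$, which is almost surely positive. Therefore $\eta_n \leq \varepsilon_n / Z_n \to 0$ almost surely, and Theorem \ref{th:main} applies.
\end{proof}

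\end{document}
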